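\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\dom{{\rm dom}\,}
\def\tr{{\rm tr}\,}
\def\eps{\varepsilon}
\def\vs{\varsigma}

\begin{document}
\title{The optimal iteration complexity of self-adaptive ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast ADMM can be made by adapting its penalty. Consider two-block convex problems with $m$ linear constraints and a KKT solution of size at most $R$. We show that, at high accuracy, $\Theta(m\log(R/\eps))$ ADMM subproblems are necessary and sufficient to reduce the KKT residue to $\eps$. The upper bound comes from a closed-form rule that rescales the penalty matrix and gives it rank-two corrections. Applied to a regularized primal-dual pair, the rule needs no strong convexity, smoothness, error bound or constraint qualification. The lower bound matches it up to an absolute constant. It holds for strongly convex problems and for every deterministic method that minimizes one block at a time, whatever penalty, proximal term or momentum is used. It extends the fixed-dimension lower bound of Nemirovski and Yudin from subgradient methods to splitting methods.
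\end{abstract}

\noindent{\bf keywords:} Adaptive ADMM, Iteration complexity, Lower bound, Space dilation

\section{Introduction}
\subsection{Adaptive ADMM}
We study the convex problem
\begin{equation}\label{prob}
\min\{f(y)+g(z)\mid By+Cz=b\},
\end{equation}
where $b\in\R^m$ and $f,g$ are closed proper convex functions. With a penalty matrix $H\succ0$, one iteration of the alternating direction method of multipliers (ADMM) \cite{GM76,GM75} is
\begin{equation}\label{admm}
\begin{aligned}
y^+&\in\arg\min_{y'}\{f(y')+\<\lambda,By'\>+\tfrac12\|By'+Cz-b\|_H^2\},\\
z^+&\in\arg\min_{z'}\{g(z')+\<\lambda,Cz'\>+\tfrac12\|By^++Cz'-b\|_H^2\},\\
\lambda^+&=\lambda+H(By^++Cz^+-b).
\end{aligned}
\end{equation}
We call $(y,z,\lambda)$ an \emph{$\eps$-KKT point} if, for some $s\in\R^m$,
\[
0\in\partial f(y)+B^\top(\lambda+s),\qquad 0\in\partial g(z)+C^\top\lambda,\qquad \|By+Cz-b\|+\|s\|\le\eps .
\]
The output of (\ref{admm}) satisfies the two inclusions with $s=HC(z-z^+)$.

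The speed of ADMM depends strongly on $H$, so solvers change $H$ as they run. The classical theory allows only summable changes \cite{HYW,LT}. Tang and Toh \cite{TT} showed that much more is possible for semi-strongly convex problems, in which $g$ is strongly convex. A scalar penalty may then move freely in an interval. The iterates converge, the $O(1/k^2)$ rate of \cite{Xu} is obtained if the penalty grows linearly, and the rate is linear under further smoothness, rank and boundedness assumptions. That linear rate, like those in \cite{DY,GB}, deteriorates with a condition number. Recent work adapts matrices. Zaupa and Johansson \cite{ZJ} prove fast convergence after active set identification for strongly convex quadratic programs, and Zhang, Gao and Udell \cite{ZGU} learn a preconditioner when the splitting has a smooth envelope.

Each of these works analyses particular rules. We ask what the best rule can achieve. Our answer is the following theorem, in which the hidden constants are absolute.

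\begin{theo}\label{main}
Consider the problems (\ref{prob}) that have solvable subproblems and a KKT solution with $\|By^*\|^2+\|\lambda^*\|^2\le R^2$.
\begin{itemize}
\item[(a)] For $0<\eps\le R/2$, Algorithm~\ref{alg2} finds an $\eps$-KKT point of every such problem after solving $O(m\log(R/\eps))$ subproblems of the form (\ref{admm}).
\item[(b)] For $m\ge600$ and $\eps\le R/m^3$, every deterministic method that accesses $f$ and $g$ through such subproblems needs $\Omega(m\log(R/\eps))$ of them on some problem of the class. One can take $B=-C=I$, $b=0$, and $f,g$ finite and strongly convex with parameter $m^{-2}$.
\end{itemize}
\end{theo}

Some restriction on $\eps$ is needed in (b), because ADMM also has a sublinear rate that is independent of $m$ \cite{HY}.

\subsection{Convergence analysis}
In the energy estimate of \cite{TT}, the surplus supplied by strong convexity pays for an increase of the penalty in all directions. Our starting point is that every convex function supplies a surplus, namely its Bregman distance. It suffices for an increase in one direction, the one in which the multiplier has just moved, if the penalty is lowered slightly in a second direction. This leads to a rank-two correction of the penalty. The iteration (\ref{admm}) itself is unchanged, and there is no averaging, momentum or restart.

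Several ingredients have a history. Dilating the metric along a difference of subgradients is due to Shor \cite{Shor}. Stetsyuk \cite{Ste} used two cuts with an obtuse angle to reduce the volume of an ellipsoid, and target values go back to Polyak \cite{Pol}. Comparing a determinant with a trace is standard in rescaling methods for conic feasibility; see \cite{DVZ} and the related methods \cite{Chu,PS}. Cutting plane methods also reach the order $m\log(1/\eps)$ \cite{NY,Vai}, by computing centres of polytopes. Part (a) shows that ADMM reaches this order through its penalty alone.

\subsection{Lower complexity bound}
Nemirovski and Yudin \cite{NY} proved that $\Omega(m\log(1/\eps))$ subgradients are needed to minimize a convex function. Their bound does not apply to ADMM, since one subproblem can minimize a whole block almost exactly. The lower bounds that we know for exact block minimization \cite{AS,WS} use a new orthogonal direction at every step, so they give no information after $m$ steps. We show that directions can be reused indefinitely. The errors caused by reuse are controlled by a vector balancing argument in the spirit of Lovett and Meka \cite{LM}. Part (b) covers the algorithms of \cite{TT} and all linearized, Bregman and accelerated variants of ADMM that fit the model of Section~\ref{Sec-lower}.

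\subsection{Organization of the paper}
Section~\ref{Sec-alg} states the penalty rule, and Section~\ref{Sec-conv} analyses it under a Slater condition and with a target value. Section~\ref{Sec-gen} removes both requirements and proves Theorem~\ref{main}(a). Section~\ref{Sec-lower} proves Theorem~\ref{main}(b), and Section~\ref{Sec-conc} concludes. The lemmas are proved in the appendix.

\section{ADMM with a self-adaptive penalty matrix}\label{Sec-alg}
\subsection{Preliminaries}
We assume throughout that (\ref{prob}) has a KKT solution and that all subproblems have solutions. Put $u=By$, $x=b-Cz$ and
\[
F(u):=\inf\{f(y)\mid By=u\},\qquad G(x):=\inf\{g(z)\mid b-Cz=x\},\qquad P:=F+G .
\]
Then (\ref{prob}) is the problem of minimizing $P$ over $\R^m$. Denote its optimal value by $P^*$. A KKT solution gives a \emph{KKT pair} $(x^*,\lambda^*)$, which satisfies $-\lambda^*\in\partial F(x^*)$ and $\lambda^*\in\partial G(x^*)$.

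The iteration (\ref{admm}) uses only $(x,\lambda)$, and we allow any starting pair. Set $p^+:=\lambda+H(u^+-x)$, $r:=u-x$ and $s:=p-\lambda$. The optimality conditions of (\ref{admm}) give $F(u^+)=f(y^+)$, $G(x^+)=g(z^+)$ and
\begin{equation}\label{opt}
-p^+\in\partial F(u^+),\qquad\lambda^+\in\partial G(x^+),\qquad\lambda^+-\lambda=Hr^+,\qquad x^+-x=H^{-1}s^+ .
\end{equation}
Taking closures preserves values and subgradients at points of subdifferentiability, so we may assume that $F$ and $G$ are closed. From the second iteration on, (\ref{opt}) and the monotonicity of $\partial G$ give $\<r,s\>\ge0$.

Given a target value $\tau$, we attach two computable numbers to an iterate:
\[
\ell:=F(u)+G(x)+\<p,r\>-\tau,\qquad E:=\|r+H^{-1}s\|_H^2\ \ge\ \|r\|_H^2+\|s\|^2_{H^{-1}} .
\]
For $x^\circ\in\dom P$, define the Bregman distances
\[
D^F:=F(x^\circ)-F(u)+\<p,x^\circ-u\>\ge0,\qquad D^G:=G(x^\circ)-G(x)-\<\lambda,x^\circ-x\>\ge0 .
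\]
Adding them, we get
\begin{equation}\label{id}
\<s,x^\circ-x\>=\ell+\big(\tau-P(x^\circ)\big)+D^F+D^G .
\end{equation}

Finally, suppose that the coordinates are divided into $q$ groups and that $G(x)=\sum_{i=1}^qG_i(x_{[i]})$. Let $\Pi(X)$ be the corresponding block diagonal part of a matrix $X$. The choice $q=1$, $\Pi(X)=X$ is always available; Section~\ref{Sec-gen} uses $q=2$. We write $t_\pm:=\max\{\pm t,0\}$.

\subsection{Algorithm statement}
Let $\eta\in(0,1)$ be a sufficiently small absolute constant, and set
\[
M:=\lceil\sqrt q/\eta\rceil,\qquad N:=M^2/\eta^2,\qquad h:=M/N=\eta^2/M .
\]
The algorithm works in stages of $M$ iterations. The iterate at the start of stage $j$ is $(u^j,x^j,\lambda^j,r^j,s^j)$. Its numbers are $\ell_j$ and $E_j$, where $E_j$ is computed with $H=\beta_jA_j$.

\begin{algorithm}[h]
\caption{ADMM with rank-two penalty corrections}\label{alg1}
\begin{algorithmic}
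\STATE {\bf Initialization}: Choose $\tau$. From any starting pair, do two iterations (\ref{admm}) with $H=I$. Set $A_0=I$, $\beta_0=1$, $Z_0=\max\{E_0,1\}$.
\FOR{$j=0,1,\dots$}
\STATE 1. If $\ell_j\ge2NE_j$, set $\theta=1+1/N$ (\emph{falling} stage). Otherwise set $\theta=(1+1/N)^{-1}$ (\emph{rising} stage).
\STATE 2. For $k=1,\dots,M$, do one iteration (\ref{admm}) with $H=\theta^{-k}\beta_jA_j$.
\STATE 3. With $d=\lambda^{j+1}-\lambda^j$ and $\bar s=s^j+s^{j+1}$, set
\[
\beta_{j+1}=\theta^{-M}\beta_j,\qquad A_{j+1}=A_j+\frac{h}{2M^2\beta_jZ_j}\,\Pi\big(dd^\top-2q\,\bar s\bar s^\top\big).
\]
\STATE 4. Set $Z_{j+1}=\max\{E_{j+1},(1-h/3)Z_j\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Thus the scalar factor of the penalty rises unless the Lagrangian value is well above the target. The number $Z_j$ is a slowly decaying upper bound on $E_j$, and it normalizes the correction. For $q=1$ the parameters do not depend on $m$ or on the problem. The rule then costs $O(m^2)$ arithmetic operations per stage, if $A_j^{-1}$ is updated by the Sherman--Morrison formula.

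\section{Convergence rate analysis}\label{Sec-conv}
In this section and in the proofs of its lemmas, the constants in $O(\cdot)$ are absolute and do not depend on $\eta$. A term $O(\eta)X$ with $X\ge0$ can therefore be absorbed by any fixed positive multiple of $X$. Finitely many conditions of this kind determine how small $\eta$ must be.

\subsection{Useful lemmas}
The first lemma provides an energy function. It contains no optimal multiplier, which is why the penalty may change so freely.

\begin{lem}\label{energy}
All the matrices $A_j$ are positive definite. Suppose $P(x^\circ)\le\tau$, and define
\[
V_j:=\|x^\circ-x^j\|_{A_j}^2+\frac1{\beta_j}\Big(2N^2E_j-2N\ell_j+\eta\frac{(\ell_j)_-^2}{Z_j}\Big).
\]
Then $V_{j+1}\le V_j$, and
\begin{equation}\label{Vlow}
V_j\ge\tfrac12\|x^\circ-x^j\|^2_{A_j}+\eta\frac{(\ell_j)_-^2}{\beta_jZ_j}.
\end{equation}
\end{lem}

The second lemma says that a rising stage either reduces the error or increases $\det A_j$.

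\begin{lem}\label{progress}
Let $W_j:=\max\{Z_j,\ E_j+(\ell_j)_+/N\}$. Let $\iota_j=1$ if stage $j$ is rising and $\iota_j=0$ otherwise.
\begin{itemize}
\item[(i)] $A_{j+1}\succeq(1-O(\eta^2h))A_j$.
\item[(ii)] The ratio $\beta_{j+1}Z_{j+1}/(\beta_jZ_j)$ lies in $[1/2,2]$. It is at least $1$ if $\iota_j=1$.
\item[(iii)] For an absolute constant $c_0>0$ independent of $\eta$,
\[
\log\frac{W_{j+1}}{W_j}\le-\frac h3\iota_j+\frac{c_0}\eta\log\frac{\det A_{j+1}}{\det A_j}+O(\eta h).
\]
\end{itemize}
\end{lem}

\subsection{Nonergodic linear convergence without a condition number}

\begin{theo}\label{linear}
Suppose that $x^\circ$ and $K\ge\max\{N,\|x^\circ-x^0\|,E_0,|\ell_0|\}$ satisfy
\begin{equation}\label{slater}
P(x^\circ)\le\tau-1/K,\qquad G(x^\circ+\xi)\le G(x^\circ)+1\quad\text{for }\|\xi\|\le1/K .
\end{equation}
Then there are absolute constants $c_1,c_2>0$ such that, after $k=MJ$ iterations of Algorithm~\ref{alg1},
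\[
\max\big\{\|u^J-x^J\|,\ F(u^J)+G(x^J)-\tau\big\}\le K^{c_1m}\exp(-c_2k/q).
\]
\end{theo}

\begin{proof}
Since $K\ge N\ge1/\eta$, Lemma~\ref{energy} gives $V_j\le V_0\le K^{O(1)}$. Also $W_0\le K^{O(1)}$. From (\ref{Vlow}) and $E_j\le Z_j$, we have
\begin{equation}\label{sbound}
\<s^j,x^\circ-x^j\>\le\sqrt{2\beta_jZ_jV_0},\qquad(\ell_j)_-\le\sqrt{\beta_jZ_jV_0/\eta}.
\end{equation}

\noindent{\bf Fact 1.} $\beta_jZ_j\ge K^{-O(1)}$ for all $j$.

At a falling stage $\ell_j\ge0$, so (\ref{id}) and (\ref{sbound}) give $\beta_jZ_j\ge1/(2K^2V_0)$. By Lemma~\ref{progress}(ii), such a stage loses at most a factor $2$, and a rising stage loses nothing. Since $\beta_0Z_0\ge1$, the fact follows.

\medskip\noindent{\bf Fact 2.} $\|\lambda^j\|^2\le K^{O(1)}\beta_jZ_j$ for all $j$.

The subgradient inequality gives $G(x^\circ+\xi)\ge G(x^\circ)-D^G+\<\lambda^j,\xi\>$. Hence $\|\lambda^j\|\le K(1+D^G)$ by (\ref{slater}). By (\ref{id}), $D^G\le\<s^j,x^\circ-x^j\>+(\ell_j)_-$. Now use (\ref{sbound}) and Fact 1.

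\medskip\noindent{\bf Fact 3.} $\log\det A_J\le O(m\log K)+\eta^2hJ$.

By Fact 2 and Lemma~\ref{progress}(ii), the vector $d$ of stage $j$ satisfies $\|d\|^2\le K^{O(1)}\beta_jZ_j$. Hence $\tr A_J\le m+hJK^{O(1)}$. The inequality of arithmetic and geometric means gives
\[
\log\det A_J\le m\log\big(1+hJK^{O(1)}/m\big)\le m\log\big(K^{O(1)}/\eta^2\big)+m\log(1+\eta^2hJ/m),
\]
which proves the fact.

\medskip
Let $U$ be the number of rising stages among the first $J$. Summing Lemma~\ref{progress}(iii) and using Fact 3, we get
\begin{equation}\label{WU}
\log W_J\le-hU/3+O(\eta hJ)+O(\eta^{-1}m\log K).
\end{equation}
We claim that
\begin{equation}\label{WJ}
\log W_J\le-hJ/13+O(\eta^{-1}m\log K).
\end{equation}
This follows from (\ref{WU}) if $U\ge J/4$. Otherwise $\log\beta_J=(2U-J)M\log(1+1/N)\le-hJ/4$, so Fact 1 gives $\log W_J\ge\log Z_J\ge hJ/4-O(\log K)$. Comparing with (\ref{WU}), we find $hJ=O(\eta^{-1}m\log K)$. Then (\ref{WJ}) again follows from (\ref{WU}).

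By Lemma~\ref{progress}(i), $\|r^J\|^2\le e^{O(\eta^2hJ)}Z_J/\beta_J$. Facts 1 and 2 therefore show that both $\|r^J\|$ and $\|\lambda^J\|\|r^J\|$ are at most $K^{O(1)}e^{O(\eta^2hJ)}W_J$. Since $\<s^J,r^J\>\ge0$, we also have
\[
F(u^J)+G(x^J)-\tau=\ell_J-\<\lambda^J+s^J,r^J\>\le NW_J+\|\lambda^J\|\|r^J\| .
\]
By (\ref{WJ}), both errors in the theorem are at most $K^{O(m/\eta)}e^{-hJ/14}$. Finally, $hJ=k/N$ and $N\le4q/\eta^4$.
\end{proof}

\begin{rem}
Suppose that $\dom F$ contains an interior point $\bar x$ of $\dom G$, and let $\tau=P^*+\eps$ with $0<\eps\le1$. Take $x^\circ=x^*+t(\bar x-x^*)$, where $t$ is a small multiple of $\eps$. Then (\ref{slater}) holds with $K=K_0/\eps$, where $K_0$ does not depend on $\eps$. With $q=1$, a single run of ADMM on (\ref{prob}) thus reaches infeasibility $\eps$ and objective value at most $P^*+2\eps$ in $O(m\log(K_0/\eps))$ iterations.
\end{rem}

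\section{A primal-dual method for general convex problems}\label{Sec-gen}
Theorem~\ref{linear} needs a Slater point and a target close to $P^*$. We obtain the first by regularizing one block, much as the partial proximal point method of \cite{TT} creates strong convexity. We obtain the second by solving the primal and dual problems together, since their optimal values add up to zero.

Replacing $F,G$ by $R^{-2}F(R\,\cdot),R^{-2}G(R\,\cdot)$ and $\eps$ by $\eps/R$, we may assume that $R=1$. For $\mu\in(0,1/2]$, define
\begin{gather*}
G_\mu(x):=\min_v\Big\{G(v)+\frac1{2\mu}\|x-v\|^2\Big\}+\frac\mu2\|x\|^2,\\
{\bf F}(x,\lambda):=F(x)+F^*(-\lambda),\qquad{\bf G}(x,\lambda):=G_\mu(x)+G_\mu^*(\lambda).
\end{gather*}
The function ${\bf G}$ is separable with $q=2$. It is strongly convex with parameter $\mu/2$, and its gradient is $(2/\mu)$-Lipschitz.

\begin{algorithm}[h]
\caption{Primal-dual version}\label{alg2}
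\begin{algorithmic}
\STATE {\bf Initialization}: Set $\mu=c\eps$ for a small absolute constant $c$, and $\tau=\mu^3$.
\STATE 1. Apply Algorithm~\ref{alg1} with $q=2$ to ${\bf F}+{\bf G}$, starting from the origin. Stop when its iterate satisfies $\|{\bf u}-{\bf x}\|\le\tau$ and ${\bf F}({\bf u})+{\bf G}({\bf x})\le2\tau$.
\STATE 2. Write ${\bf x}=(x,\lambda)$. From this pair, do one iteration (\ref{admm}) for the original problem with $H=I$, and return the result.
\end{algorithmic}
\end{algorithm}

Because the penalty is block diagonal, an iteration in Step 1 consists of two $y$-subproblems and two $z$-subproblems of (\ref{prob}). Indeed, by Moreau's identity, a subproblem for a conjugate function with penalty $H$ is one for the function itself with penalty $H^{-1}$. A subproblem for $G_\mu$ with penalty $H$ is one for $G$ with penalty $((H+\mu I)^{-1}+\mu I)^{-1}$. The values of the conjugates are given by the Fenchel--Young equality.

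\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $(x_\mu,\lambda_\mu)$ be the KKT pair of $F+G_\mu$. Put $\nu:=\lambda_\mu-\mu x_\mu$ and $v:=x_\mu-\mu\nu$, so that $\nu\in\partial G(v)$. By monotonicity,
\[
\<\nu-\lambda^*,x_\mu-\mu\nu-x^*\>\ge0\ge\<\nu+\mu x_\mu-\lambda^*,x_\mu-x^*\>.
\]
Subtracting gives $\<\nu,\nu-\lambda^*\>+\<x_\mu,x_\mu-x^*\>\le0$, and hence $\|\nu\|^2+\|x_\mu\|^2\le1$.

The function ${\bf F}+{\bf G}$ has minimum value $0$ and KKT pair ${\bf x}^*=(x_\mu,\lambda_\mu)$, $\boldsymbol\lambda^*=(\lambda_\mu,x_\mu)$. Both vectors have norm at most $3$. We apply Theorem~\ref{linear} with $x^\circ={\bf x}^*$. Proximal mappings are nonexpansive, so all vectors produced by the two initial iterations have norm $O(1)$. For these iterates, convexity gives $D^G\le\<\boldsymbol\lambda-\boldsymbol\lambda^*,{\bf x}-{\bf x}^*\>=O(1)$, and likewise $D^F=O(1)$. Thus $|\ell_0|=O(1)$ by (\ref{id}). Moreover,
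\[
{\bf G}({\bf x}^*+\xi)\le{\bf G}({\bf x}^*)+3\|\xi\|+\|\xi\|^2/\mu .
\]
The hypotheses therefore hold with $K=O(\mu^{-3})$, and Step 1 stops after $O(m\log(1/\mu))$ iterations.

At that time, strong convexity gives
\[
\frac\mu4\|{\bf x}-{\bf x}^*\|^2\le{\bf F}({\bf u})+{\bf G}({\bf x})+\<\boldsymbol\lambda^*,{\bf u}-{\bf x}\>\le5\mu^3 .
\]
So $(x,\lambda)$ is within $O(\mu)$ of $(x_\mu,\lambda_\mu)$, and hence also of $(v,\nu)$. Note that $x_\mu={\rm Prox}_F(x_\mu-\lambda_\mu)$ and $v={\rm Prox}_G(v+\nu)$. In Step 2 we therefore get
\[
u^+={\rm Prox}_F(x-\lambda)=x_\mu+O(\mu),\qquad x^+={\rm Prox}_G(u^++\lambda)=v+O(\mu).
\]
Thus $\|r^+\|+\|s^+\|=\|u^+-x^+\|+\|x^+-x\|=O(\mu)$, which is at most $\eps$ if $c$ is small.
\end{proof}

\section{A matching lower bound}\label{Sec-lower}
\subsection{Model and statement}
Let $B=-C=I$ and $b=0$, so that $f=F$ and $g=G$. We allow more general subproblems than (\ref{admm}). In a \emph{call} to $F$, the method chooses any closed proper strongly convex function $\psi$. It receives the minimizer $u$ of $F+\psi$, the value $F(u)$, and a vector in $\partial F(u)\cap-\partial\psi(u)$. Calls to $G$ are defined in the same way. A \emph{deterministic method} chooses each call as an arbitrary function of the earlier answers. ADMM uses quadratic functions $\psi$, for which the answer is unique. The indicator of a point gives an ordinary subgradient query.

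\begin{theo}\label{lower}
Let $m\ge600$ and $R>0$. For every deterministic method, there are finite convex functions $F,G$ on $\R^m$, and valid answers to its calls, with the following properties. Both functions are strongly convex with parameter $m^{-2}$, $P^*=0$, and there is a KKT pair of norm at most $R$. For every $k$, if $-p\in\partial F(u)$ and $\lambda\in\partial G(x)$ are among the first $k$ answers, then
\[
\|u-x\|+\|p-\lambda\|\ge\frac R{m^2}e^{-900k/m},\qquad F(u)+G(x)+R\|u-x\|\ge\frac{R^2}{m^2}e^{-900k/m}.
\]
\end{theo}

This implies Theorem~\ref{main}(b). Two more calls with $H=I$ turn any $\eps$-KKT point into a pair of answers, and $\eps\le R/m^3$ then forces $k\ge(m/2700)\log(R/\eps)$. Since $G$ is finite and $P^*$ is known, the theorem also applies to the setting of Theorem~\ref{linear}.

\subsection{A balancing lemma}
Set
\[
n:=\lfloor m/30\rfloor\ge20,\qquad\varrho:=1000^{-1/n},\qquad\rho_j:=\varrho^j,\qquad D:=\sum_{j\ge1}\rho_j,\qquad\vs_j:=(-1)^{j+1}.
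\]
Then $\varrho^2\ge1/2$ and $2\le D\le m/200$. The solution will be hidden at the end of a zigzag path. Given steps $\delta_j\in\R^m$ with $\|\delta_j\|=\rho_j$, define points, slopes and heights by $c_0=\nu_0=0$, $t_0=0$ and
\[
c_j=c_{j-1}+\delta_j,\qquad\nu_j=\nu_{j-1}-\vs_j\delta_j,\qquad t_j=t_{j-1}+\<\nu_j,\delta_j\>.
\]
We would like each step to be orthogonal to everything before it, but this is impossible after $m$ steps. The following lemma is a sufficient substitute.

\begin{lem}\label{balance}
Suppose that, after each $\delta_j$ is chosen, an arbitrary vector $v_j$ with $\|v_j\|\le\rho_j$ is revealed. The steps can be chosen one after another so that, for all $1\le j<l$, each of the four sums
\[
\sum_{k=j+1}^l\vs_k\<c_{k-1}-c_j,\delta_k\>,\qquad\sum_{k=j+1}^l\<\nu_{k-1}-\nu_j,\delta_k\>,\qquad\sum_{k=j+1}^l\<v_j,\delta_k\>,\qquad\sum_{k=j+1}^l\vs_k\<v_j,\delta_k\>
\]
has absolute value at most $\rho_j^2/20$, and vanishes if $l\le j+n$.
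\end{lem}

\subsection{Proof of Theorem~\ref{lower}}
By the scaling of Section~\ref{Sec-gen}, we may assume that $R=\sqrt2D$. We insert dummy calls so that the calls go on forever and alternate, with the odd ones addressed to $F$. The first $k$ genuine calls then have index at most $2k$. Let $\sigma:=m^{-2}$. We construct convex functions $F_{+}$ and $F_{-}$ and set
\[
F=F_++\tfrac\sigma2\|\cdot\|^2,\qquad G=F_-+\tfrac\sigma2\|\cdot\|^2 .
\]
After moving the quadratic term into $\psi$, call $j$ becomes a call to $F_{\vs_j}$. For $\vs=\pm1$, put
\[
\nu_j^\vs:=\vs\nu_j-\sigma c_j,\qquad t_j^\vs:=\vs t_j-\tfrac\sigma2\|c_j\|^2+\rho_j^2/6 .
\]

\noindent{\bf Step 1: the answers.} At call $j$, let $\vs=\vs_j$ and choose $\delta_j$ by Lemma~\ref{balance}. For $\alpha$ in the unit simplex of $\R^j$, write $c_\alpha=\sum_i\alpha_ic_i$. Define the finite convex functions
\begin{equation}\label{Phi}
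\Phi_j(x):=\min_\alpha\Big\{\sum_{i=1}^j\alpha_it_i^\vs+\<\nu_j^\vs,x-c_\alpha\>+\rho_j\|x-c_\alpha\|\Big\},\qquad\Psi_j:=\max\{\Phi_j,L_{j-2},L_{j-4},\dots\},
\end{equation}
where the $L_i$ are affine functions defined at the earlier calls. We answer as if $F_\vs$ were $\Psi_j$, and denote the returned point by $u_j$. By the subdifferential formula for a maximum, there is $\pi_j\in\partial\Phi_j(u_j)$ such that the same answer is valid for $\max\{L_j,L_{j-2},\dots\}$, where
\[
L_j(x):=\Phi_j(u_j)+\<\pi_j,x-u_j\>.
\]
Let $\alpha$ attain the minimum in (\ref{Phi}) at $u_j$, and put $\xi_j:=u_j-c_\alpha$. The expression in braces majorizes $\Phi_j$ and equals it at $u_j$, so $\pi_j$ is also one of its subgradients there. Hence
\begin{equation}\label{vj}
\pi_j=\nu_j^\vs+v_j,\quad\|v_j\|\le\rho_j,\quad\xi_j=\frac{\|\xi_j\|}{\rho_j}v_j,\quad L_j(x)=\sum_i\alpha_it_i^\vs+\<\pi_j,x-c_\alpha\>.
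\end{equation}
This $v_j$ is the vector that we reveal in Lemma~\ref{balance}. Finally, set $F_\vs:=\sup\{L_j\mid\vs_j=\vs\}$.

\medskip\noindent{\bf Step 2: the answers are valid.} By (\ref{vj}) and the last two sums of Lemma~\ref{balance}, for $l>j$ we have
\begin{equation}\label{drift}
|\<\nu_l^\vs-\nu_j^\vs,\xi_j\>|\le\rho_j\|\xi_j\|/10,
\end{equation}
and the left-hand side is zero if $l\le j+n$. If $l>j+n$, then $\rho_l\le\rho_j/1000$. Now let $l>j$ with $\vs_l=\vs_j=\vs$. Using in $\Phi_l$ the weights $\alpha$ of call $j$, we get in both cases
\[
L_l(u_j)\le\Phi_l(u_j)\le\Phi_j(u_j)+\<\nu_l^\vs-\nu_j^\vs,\xi_j\>-(\rho_j-\rho_l)\|\xi_j\|\le\Phi_j(u_j).
\]
Thus $F_\vs$ majorizes $\max\{L_j,L_{j-2},\dots\}$ and equals it at $u_j$. So answer $j$ is valid for $F_\vs$.

\medskip\noindent{\bf Step 3: the solution.} The sequences $c_j,\nu_j,t_j$ converge, and we denote limits by the subscript $\infty$. We have $\|c_\infty-c_j\|\le D\rho_j$ and $\|\nu_\infty-\nu_j\|\le D\rho_j$. The recursions give
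\begin{align*}
t_\infty-t_j-\<\nu_\infty,c_\infty-c_j\>&=\sum_{k>j}\vs_k\<c_{k-1}-c_j,\delta_k\>,\\
t_\infty-t_j-\<\nu_j,c_\infty-c_j\>&=\sum_{k>j}\<\nu_{k-1}-\nu_j,\delta_k\>+\vs_j\frac{\varrho^2}{1+\varrho^2}\rho_j^2 .
\end{align*}
Both sums are bounded by Lemma~\ref{balance}. Moreover, $\varrho^2/(1+\varrho^2)\ge1/3$ and $\frac\sigma2\|c_\infty-c_j\|^2\le\rho_j^2/100$. Define $a^\vs(x):=t_\infty^\vs+\<\nu_\infty^\vs,x-c_\infty\>$. The first identity shows that, for all $i$ and both signs,
\begin{equation}\label{nodes}
t_i^\vs-a^\vs(c_i)\ge\Big(\frac16-\frac1{20}-\frac1{100}\Big)\rho_i^2\ge\frac{\rho_i^2}{10}.
\end{equation}
For $\vs=\vs_j$ we have $L_j(c_j)\le\Phi_j(c_j)\le t_j^\vs$. The second identity and the third sum of Lemma~\ref{balance} then give
\begin{equation}\label{floors}
L_j(c_\infty)-t_\infty^\vs\le t_j^\vs+\<\nu_j^\vs+v_j,c_\infty-c_j\>-t_\infty^\vs\le\Big(\frac16-\frac13+\frac2{20}+\frac1{100}\Big)\rho_j^2<0 .
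\end{equation}
Also $\|\pi_j-\nu_\infty^\vs\|\le2D\rho_j$. So $F_\vs$ is finite, and $F_\vs-a^\vs$ is $2D$-Lipschitz. By (\ref{vj}) and (\ref{nodes}),
\[
L_j(x)\ge a^\vs(x)+\<\pi_j-\nu_\infty^\vs,x-c_\alpha\>,
\]
and the last term tends to zero as $j\to\infty$. Therefore $F_\vs\ge a^\vs$, with equality at $c_\infty$ by (\ref{floors}). It follows that $(x^*,\lambda^*):=(c_\infty,-\nu_\infty)$ is a KKT pair of norm at most $R$, and $P^*=t_\infty-t_\infty=0$.

\medskip\noindent{\bf Step 4: the residue.} Let $\lambda\in\partial G(x)$ be answer $j$, so that $x=u_j$ and $\vs_j=-1$. From (\ref{Phi}), (\ref{nodes}) and the limit of (\ref{drift}), we get
\[
\Gamma:=G(x)-G(x^*)-\<\lambda^*,x-x^*\>\ge\Phi_j(u_j)-a^{-}(u_j)\ge\rho_j^2/10+\rho_j\|\xi_j\|/2 .
\]
Let $-p\in\partial F(u)$, $r=u-x$ and $s=p-\lambda$. Since $-\lambda^*\in\partial F(x^*)$,
\begin{equation}\label{objlow}
F(u)+G(x)+R\|r\|\ge F(u)+G(x)+\<\lambda^*,r\>\ge\Gamma\ge\rho_j^2/10 .
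\end{equation}
Next, convexity gives $\Gamma\le\<\lambda-\lambda^*,x-x^*\>$ and $\<p-\lambda^*,u-x^*\>\le0$. Hence
\[
\Gamma\le-\<\lambda-\lambda^*,r\>-\<s,x-x^*+r\>.
\]
Here $\|x-x^*\|\le D+\|\xi_j\|$ and $\|\lambda-\lambda^*\|\le2D+\sigma\|x-x^*\|$. So either $\|r\|>1$, or $\Gamma\le(\|r\|+\|s\|)(3D+\|\xi_j\|)$. In both cases,
\begin{equation}\label{reslow}
\|r\|+\|s\|\ge\rho_j^2/(30D).
\end{equation}
Since $j\le2k$ and $n\ge m/32$, we have $\rho_j^2\ge1000^{-128k/m}\ge e^{-900k/m}$. Substituting this, $R=\sqrt2D$ and $D\le m/200$ into (\ref{objlow}) and (\ref{reslow}) completes the proof. \qed

\section{Conclusion}\label{Sec-conc}
We have shown that the complexity of self-adaptive ADMM at high accuracy is $\Theta(m\log(R/\eps))$. Adapting the penalty can replace the condition number by the number of constraints. No deterministic method based on block minimization improves this order, even on strongly convex problems.

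These results count exact subproblem solves. We have not optimized the constants or tested the rule numerically. A dense penalty can make the subproblems more expensive, and the block diagonal penalties of Theorem~\ref{linear} cost a factor $q$ in the bound. We leave open whether randomization helps, and whether a single run on (\ref{prob}) can attain the optimal order without a target value.

\appendix
\section{Proof details}
\subsection{Estimates for one stage}
Fix a stage of Algorithm~\ref{alg1} with $A\succ0$, and drop the index $j$. A superscript $+$ refers to the next stage, and the subscripts $0,\dots,M$ number the iterates within this stage. Multiply $u,x,r$ by $(\beta A)^{1/2}$ and $p,\lambda,s$ by $(\beta A)^{-1/2}$. This block diagonal change of variables preserves $\ell,E,Z$ and the separability of $G$, and it is compatible with $\Pi$. So we may assume that $\beta A=I$. Step 3 of the algorithm then reads
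\[
\beta A^+=I+S,\qquad S:=S_1-S_2,\qquad S_1:=\frac{h\,\Pi(dd^\top)}{2M^2Z},\qquad S_2:=\frac{hq\,\Pi(\bar s\bar s^\top)}{M^2Z}.
\]
Let $\kappa=1$ for a falling stage and $\kappa=-1$ for a rising stage. Then $\theta=1+\kappa/N+O(N^{-2})$, and $\theta^{\pm k}=1+O(h)$ for $0\le k\le M$. We use freely that $E\le Z$, $hM=\eta^2$, $q/M^2\le\eta^2$ and $N^2h=NM$.

Put $\hat s_k:=\theta^ks_k$ and $w_k:=r_k+\hat s_k$. Then $\|w_0\|^2=E$. Because $\<r_k,\hat s_k\>\ge0$, both $\|r_k\|$ and $\|\hat s_k\|$ are at most $\|w_k\|$. From (\ref{opt}), for $k\ge1$,
\begin{align*}
x_k-x_{k-1}&=\hat s_k,&\theta^k(\lambda_k-\lambda_{k-1})&=r_k,\\
u_k-u_{k-1}&=w_k-r_{k-1},&\theta^k(p_k-p_{k-1})&=w_k-\theta\hat s_{k-1}.
\end{align*}
The monotonicity of $\partial F$ gives $\chi_k:=-\<w_k-\theta\hat s_{k-1},w_k-r_{k-1}\>\ge0$. Define
\[
\gamma_k:=\<\hat s_{k-1},w_k\>,\qquad\Delta_k:=\|w_k-w_{k-1}\|^2+2\theta\<r_{k-1},\hat s_{k-1}\>+2\chi_k\ge0,\qquad\Delta:=\sum_{k=1}^M\Delta_k .
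\]
Expanding $\chi_k$ gives the following identity, which for $\theta=1$ is the residual monotonicity of \cite{HY}:
\begin{equation}\label{wrec}
\|w_k\|^2=\|w_{k-1}\|^2+2(\theta-1)\gamma_k-\Delta_k .
\end{equation}
The inequality $\chi_k\ge0$ also gives $\|w_k\|\le\|r_{k-1}+\theta\hat s_{k-1}\|\le(1+1/N)\|w_{k-1}\|$. Thus $\|w_k\|\le e^h\sqrt E$, and $\Delta=O(E)$ by (\ref{wrec}).

By convexity,
\begin{align*}
0&\le F(u_k)-F(u_{k-1})+\<p_{k-1},u_k-u_{k-1}\>\le\theta^{-k}\chi_k,\\
0&\le G(x_k)-G(x_{k-1})-\<\lambda_{k-1},x_k-x_{k-1}\>\le\theta^{-k}\<r_k,\hat s_k\>.
\end{align*}
We insert these into the definition of $\ell$ and use $p_k-\lambda_{k-1}=\theta^{-k}w_k$. This gives
\begin{equation}\label{lrec}
\theta^k(\ell_k-\ell_{k-1})=\<r_k,w_k\>-\theta\gamma_k+\zeta_k,\qquad0\le\zeta_k\le\chi_k+\<r_k,\hat s_k\>.
\end{equation}
Here $\sum_k\zeta_k\le O(\Delta)+\<r_M,\hat s_M\>=O(E)$. In particular,
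\begin{equation}\label{lcrude}
|\ell_k-\ell_0|=O(ME)\qquad(0\le k\le M).
\end{equation}

We now average over the stage. Define
\[
\omega:=\frac1M\sum_{k=1}^M\<r_k,w_k\>,\qquad\phi:=\frac{\|d\|^2}{M^2Z},\qquad\Xi:=\eta(hE+\Delta).
\]
Then $0\le\omega=O(E)$. Since $d=\sum_k\theta^{-k}r_k$, we have $\|d\|\le e^{2h}M\sqrt E$ and $\phi\le1+O(h)$. Any two of the vectors $w_k$ differ by at most $\sqrt{M\Delta}$. The three quantities $\sqrt{M\Delta E}$, $E/M$ and $hE$ are all at most $\Xi/h$. Hence
\[
\gamma_k=\<w_{k-1}-r_{k-1},w_k\>=E-\<r_{k-1},w_{k-1}\>+O(\Xi/h),
\]
and so
\[
\frac1M\sum_{k=1}^M\gamma_k=E-\omega+O(\Xi/h),\qquad\frac1M\<d,w_0\>=\omega+O(\Xi/h).
\]
Summing (\ref{wrec}) and (\ref{lrec}), and applying the Cauchy--Schwarz inequality to $\<d,w_0\>$, we obtain
\begin{align}
\|w_M\|^2&=E-\Delta+2\kappa h(E-\omega)+O(\Xi),\label{wM}\\
(\ell_M-\ell_0)/N&=h(2\omega-E)+O(\Xi),\label{lM}\\
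h\omega&\le h\sqrt\phi\,Z+O(\Xi).\label{om}
\end{align}

Finally, $S_1$ and $S_2$ are positive semidefinite, and
\begin{equation}\label{traces}
\tr S_1=h\phi/2,\qquad\tr S_2=O(\eta^2h).
\end{equation}
Thus $I+S\succeq(1-O(\eta^2h))I$. By induction, every $A_j$ is positive definite. Since
\[
\theta^ME^+=\|r_M\|^2_{I+S}+\|\hat s_M\|^2_{(I+S)^{-1}}+2\<r_M,\hat s_M\>,
\]
it follows from (\ref{wM}) and (\ref{traces}) that
\begin{equation}\label{Eplus}
\theta^ME^+\le E-\Delta+2\kappa h(E-\omega)+h\phi E/2+O(\Xi).
\end{equation}

\subsection{Proof of Lemma~\ref{energy}}
\begin{proof}
Let $e_k:=x^\circ-x_k$. By (\ref{id}), $\ell_k\le\<s_k,e_k\>$. Hence $2N\ell_0\le\frac12\|e_0\|^2+2N^2E$, which is (\ref{Vlow}). With $T:=\eta(\ell_0)_-^2/Z$ and $T^+:=\eta\theta^M(\ell_M)_-^2/Z^+$, we have
\[
\beta V=\|e_0\|^2+2N^2E-2N\ell_0+T,\qquad\beta V^+=\|e_M\|_{I+S}^2+2N^2\theta^ME^+-2N\theta^M\ell_M+T^+ .
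\]
Since $e_{k-1}=e_k+\hat s_k$, we get $\|e_k\|^2\le\|e_{k-1}\|^2-2\theta^k\ell_k$. By (\ref{lcrude}),
\begin{equation}\label{fejer}
\|e_M\|^2\le\|e_0\|^2-2\ell_0\sum_{k=1}^M\theta^k+O(M^2E).
\end{equation}

Next we estimate the cost of the matrix correction. Let $D_{k,i}\ge0$ be the part of $D^G$ at iterate $k$ that belongs to group $i$. Then
\[
\<d_{[i]},e_{M,[i]}\>=D_{0,i}-D_{M,i}-\big(G_i(x_{M,[i]})-G_i(x_{0,[i]})-\<\lambda_{0,[i]},(x_M-x_0)_{[i]}\>\big).
\]
The last bracket lies between $0$ and $\<d_{[i]},(x_M-x_0)_{[i]}\>$. Summing over $i$ and using (\ref{id}), (\ref{lcrude}) and $\|x_M-x_0\|=O(M\sqrt E)$, we get
\begin{align*}
\sum_i|\<d_{[i]},e_{M,[i]}\>|&\le\<s_0,e_0\>+\<s_M,e_M\>-\ell_0-\ell_M+\<d,x_M-x_0\>\\
&\le\<\bar s,e_M\>+2(\ell_0)_-+O(M^2E).
\end{align*}
Squaring this gives
\[
\sum_i\<d_{[i]},e_{M,[i]}\>^2\le2q\sum_i\<\bar s_{[i]},e_{M,[i]}\>^2+O\big((\ell_0)_-^2+M^4E^2\big).
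\]
The first term on the right is exactly the one cancelled by $S_2$. Therefore
\begin{equation}\label{wedge}
\<e_M,Se_M\>\le O(\eta h)T+O(hM^2E).
\end{equation}

We combine (\ref{lM}), (\ref{Eplus}), (\ref{fejer}) and (\ref{wedge}). The errors $O(\eta)N^2\Delta$ are absorbed by the term $-2N^2\Delta$, and $M^2E\le\eta NME$. We obtain
\begin{equation}\label{Vdiff}
\begin{aligned}
\beta(V^+-V)\le{}&-2\ell_0\Big(\sum_{k=1}^M\theta^k+N(\theta^M-1)\Big)+NM\big(3E-4\omega+4\kappa(E-\omega)+O(\eta)E\big)\\
&+T^+-T+O(\eta h)T .
\end{aligned}
\end{equation}

In a falling stage $\ell_0\ge2NE$, so $\ell_M\ge0$ by (\ref{lcrude}), and $T=T^+=0$. The first term of (\ref{Vdiff}) is at most $-4M\ell_0\le-8NME$. The second is at most $(7+O(\eta))NME$. Hence $V^+\le V$.

In a rising stage $\sum_k\theta^k=N(1-\theta^M)$, so the first term vanishes. The second equals $(-1+O(\eta))NME$. Moreover,
\begin{equation}\label{growth}
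\theta^{-M}Z^+\ge(1+h)(1-h/3)Z\ge(1+h/2)Z,
\end{equation}
and (\ref{lcrude}) gives $(\ell_M)_-^2\le(1+h/4)(\ell_0)_-^2+O(M^2E^2/h)$. Thus $T^+\le(1-h/5)T+O(\eta)NME$, and again $V^+\le V$.
\end{proof}

\subsection{Proof of Lemma~\ref{progress}}
\begin{proof}
Part (i) follows from (\ref{traces}). Multiplying (\ref{Eplus}) by $\theta^{-M}=1-\kappa h+O(h^2)$ gives
\begin{equation}\label{Enew}
E^+\le E-\Delta+\kappa h(E-2\omega)+h\phi E/2+O(\Xi).
\end{equation}
Hence $Z^+/Z=1+O(h)$. Together with (\ref{growth}), this proves (ii).

Let $Q:=E+(\ell_0)_+/N$. In a falling stage $\ell_0,\ell_M\ge0$. Adding (\ref{lM}) and (\ref{Enew}), we get
\[
Q^+\le Q-\Delta+h\phi E/2+O(\Xi).
\]
In a rising stage, (\ref{lM}) gives $(\ell_M)_+/N\le(\ell_0)_+/N+2h\omega+O(\Xi)$. Since now $Q\le3E$,
\[
Q^+\le(1-h/3)Q-\Delta+4h\omega+h\phi E/2+O(\Xi).
\]
We apply (\ref{om}) and absorb $O(\eta)\Delta$ in $-\Delta$. In both cases,
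\[
Q^+\le(1-h\iota/3)Q+O(h)(\sqrt\phi+\eta)Z .
\]
Because $W^+=\max\{Q^+,(1-h/3)Z\}$ and $\sqrt\phi\le\eta+\phi/\eta$, it follows that
\[
\log(W^+/W)\le-h\iota/3+O(\eta h)+O(h\phi/\eta).
\]
By (\ref{traces}), $\|S\|_F=O(h)$. Since $h\le\eta^2$,
\[
\log\frac{\det A^+}{\det A}=\log\det(I+S)\ge\tr S-\|S\|_F^2\ge h\phi/2-O(\eta^2h).
\]
The last two inequalities give (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{balance}}
\begin{proof}
Write the four sums as $\sum_{k=j+1}^l\<g^a_{jk},\delta_k\>$ for $a=1,\dots,4$. Each vector $g^a_{jk}$ is known before $\delta_k$ is chosen. Divide the indices into epochs of length $n$. When we choose $\delta_k$, the \emph{age} of an index $j<k$ is $T=\lceil k/n\rceil-\lceil j/n\rceil$.

Call $j$ \emph{marked} if its age is at most $1$, or if its age is $T\ge2$ and its position in its epoch (a number from $1$ to $n$) is divisible by $2^T$. At most $2n+\sum_{T\ge2}n2^{-T}=5n/2$ indices are marked. Let $\mathcal U_k$ be the orthogonal complement of all $g^a_{jk}$ with $j$ marked. Its codimension is at most $10n$. We will take $\delta_k\in\mathcal U_k$. Then the terms of age at most $1$ vanish, and so the sums vanish for $l\le j+n$.

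Let $j$ have age $T\ge2$. In each epoch of age $T'\ge2$, at most $2^{T'}$ forward steps lead to a marked index or to the end of the epoch. So there is a marked index $j'$ with $j\le j'\le j+2^{T+1}$. For $a=1,2$ we have $\|g^a_{jk}-g^a_{j'k}\|\le2^{T+1}\rho_j$, and for $a=3,4$ we have $\|g^a_{jk}\|\le\rho_j$. Thus the projection of $g^a_{jk}$ onto $\mathcal U_k$ has norm at most $2^{T+1}\rho_j$.

During the current epoch, we allow the sum $(a,j)$ to change by at most $b_j:=2^{-T}\rho_j^2/10$. These allowances add up to $\rho_j^2/20$ over all $T\ge2$, so it suffices to respect them. Let $X_{a,j}$ be the change since the start of the epoch, divided by $b_j$. If $\delta_k=\rho_ke$ for a unit vector $e\in\mathcal U_k$, then $X_{a,j}$ increases by $\<\hat g_{a,j},e\>$, where $\hat g_{a,j}$ is $\rho_k/b_j$ times the projection above. Since $\rho_k\le1000^{1-T}\rho_j$,
\[
\|\hat g_{a,j}\|\le80\,(4/1000)^{T-1}\le2^{1-T}\le\tfrac12,\qquad\sum_{a,j}\|\hat g_{a,j}\|^2\le4n\sum_{T\ge2}4^{1-T}=\frac{4n}3 .
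\]

We show by induction within the epoch that all $|X_{a,j}|\le1$, and that $Y:=\sum_{a,j}X_{a,j}^2$ increases by at most $1/10$ at each step. Initially $Y=0$. By the induction hypothesis $Y\le n/10$, so at most $2n/5$ pairs have $|X_{a,j}|\ge1/2$. We require $e\in\mathcal U_k$ to be orthogonal to the vectors $\hat g_{a,j}$ of these pairs, and also to $\sum_{a,j}X_{a,j}\hat g_{a,j}$. The remaining subspace has codimension at most $12n\le m/2$. Averaging over an orthonormal basis of it, we find a unit vector $e$ with
\[
\sum_{a,j}\<\hat g_{a,j},e\>^2\le\frac{4n/3}{m/2}\le\frac1{10}.
\]
For $\delta_k=\rho_ke$, this sum is exactly the increase of $Y$. An entry with $|X_{a,j}|\ge1/2$ does not move, and every other entry moves by at most $1/2$. This completes the induction.
\end{proof}

\end{document}
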